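# Exact Bias and Optimality of Precision Structure Shrinkage for Robust $M$-Estimation of Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage can raise the breakdown point of an $M$-estimator of a $p\times p$ scatter matrix far above $1/p$. However, it also biases the estimated shape, even in the absence of outliers. We determine this bias for the estimator of Nikai, Goto and Tsukuda, which shrinks the precision matrix toward the identity with coefficient $\alpha$. Its worst case over all scatter matrices, measured by a condition number, is an explicit constant $K_p(\alpha)\le(1+\alpha)/(1-\alpha)$ that depends on neither the weight function nor the elliptical family. We then show that the estimator with Tyler's weight is optimal: no other choice of the precision matrix in a monotone $M$-estimating equation gives a smaller worst-case bias at the same breakdown point. A finite sample version of the bias bound holds simultaneously over all linear transformations of the data.

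## 1 Introduction

Principal component analysis, discriminant analysis and outlier detection require a covariance matrix only up to a scalar multiple. For elliptical distributions, Maronna's $M$-estimators [11] and Tyler's $M$-Estimator (TME for short) [15] estimate this scatter matrix consistently, because they are linearly equivariant. However, their breakdown points are at most $1/p$ in dimension $p$ [2, 11, 16].

Several estimators exceed this bound by giving up equivariance. They include the Spatial Sign Covariance Matrix (SSCM for short), the Regularized Tyler's $M$-estimator (RegTYL for short) [14], and the Hybrid $M$-Estimator (HME for short) [17]. All of them are biased at nonspherical elliptical distributions. Dürre, Tyler and Vogel [3] proved that the SSCM contracts the ratios of eigenvalues, and Magyar and Tyler [10] studied its loss of efficiency. Tyler, Yi and Nordhausen [17, Section 5] proved the same contraction for regularized $M$-estimators and found numerically that it can be severe. They left the trade-off between bias and breakdown for general weight functions open. For the existence and computation of penalized $M$-estimators, see [18].

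Recently, Nikai, Goto and Tsukuda [12] proposed to compute the weights from $(1-\alpha)V^{-1}+\alpha I_p$, a precision matrix estimator of Efron–Morris type [4]. They bounded the breakdown point of the resulting estimator and observed that its accuracy is rather insensitive to $\alpha$. They did not evaluate its bias. Hence we ask: how biased can this estimator be, and could another precision matrix estimator provide the same robustness with less bias?

We answer both parts exactly. The worst-case bias equals a constant $K_p(\alpha)$ that is bounded in $p$ (Theorem 3.1). Conversely, every monotone $M$-estimating equation with breakdown point at least $\varepsilon>1/p$ has worst-case bias at least
$$K_p\!\left(\frac{p\varepsilon-1}{p-1}\right),$$
whatever precision matrix estimator it uses (Theorem 4.1). The Tyler type estimator of [12] attains this bound for every $p$ and $\varepsilon$, and the classical value $1/p$ is the unbiased endpoint of the trade-off. At breakdown point $1/2$, the bias of that estimator is below $3$ in every dimension, whereas the bias of the HME is unbounded for $p\ge3$.

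We also treat finite samples. For the TME, Lau and Ramachandran [8] obtained the optimal relative error $\sqrt{p/n}$, improving on [5]. Theorem 5.1 contains their rate as the case $\alpha=0$ and extends it to estimators with high breakdown points.

Section 2 formulates the problem. Section 3 evaluates the bias, Section 4 establishes optimality, and Section 5 gives the finite sample results. All proofs are collected in Section 6, and Section 7 concludes.

*Notations:* Throughout, $p\ge2$. Let $\mathcal S^p_{++}$ be the set of positive definite matrices, $\preceq$ the Löwner order, and $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ the eigenvalues of $A$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_1$ for the trace norm. The random vector $U=(U_1,\dots,U_p)^\top$ is uniform on the unit sphere.

## 2 Preliminaries

### 2.1 Elliptical distributions

Let $R>0$ be independent of $U$, with distribution $F$. For $\Sigma\in\mathcal S^p_{++}$, we denote the distribution of $R\Sigma^{1/2}U$ by $\mathrm{ES}_p(\Sigma,F)$. No moments are assumed. The center is known, and all distributions, including contaminating ones, have no mass at the origin.

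### 2.2 Characterization of the estimators

We impose the usual monotonicity conditions on the weight function.

**Condition 2.1.**

- (A) The function $w:(0,\infty)\to(0,\infty)$ is continuous and nonincreasing.
- (B) The function $\psi(s):=sw(s)$ is nondecreasing, and $\kappa:=\sup_s\psi(s)<\infty$.

Huber type weights, $t$-distribution type weights and Tyler's weight $w_{\mathrm T}(s):=p/s$ satisfy this condition.

A *rule* is an arbitrary map $\Phi:\mathcal S^p_{++}\to\mathcal S^p_{++}$. It need not be continuous or orthogonally equivariant. We call $V\in\mathcal S^p_{++}$ a *solution at* $P$ if
$$V=\mathrm E_P\left[w\big(X^\top\Phi(V)X\big)XX^\top\right].\tag{1}$$

The rule $\Phi(V)=V^{-1}$ gives the classical $M$-estimators, and $\Phi(V)=I_p$ gives the SSCM and its generalizations. For $\Phi(V)=\{(1-\gamma)V+\gamma I_p\}^{-1}$, the solution $V$ is the HME, while $\Phi(V)^{-1}$ is a penalized $M$-estimator such as RegTYL. The two versions of precision structure shrinkage in [12] correspond to
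$$\Phi^{\mathrm N}_\alpha(V):=(1-\alpha)\frac{\mathrm{Tr}[V]}{p}V^{-1}+\alpha I_p,\qquad \Phi^{\mathrm U}_\eta(V):=V^{-1}+\eta I_p .$$
The fixed points of their trace normalized algorithm are the matrices $pV/\mathrm{Tr}[V]$, where $V$ is a solution for $\Phi^{\mathrm N}_\alpha$. Their breakdown analysis concerns the unnormalized rule $\Phi^{\mathrm U}_\eta$.

We call $(w_{\mathrm T},\Phi^{\mathrm N}_\alpha)$ the *Tyler type estimator*. In this case, multiplying (1) by $\Phi^{\mathrm N}_\alpha(V)$ and taking the trace shows that (1) is equivalent to
$$V=p\,\mathrm E_P\left[\frac{XX^\top}{(1-\alpha)X^\top V^{-1}X+\alpha\|X\|^2}\right],\qquad \mathrm{Tr}[V]=p.\tag{2}$$
When $\alpha>0$, a similar trace computation shows that the first equality implies the second.

### 2.3 Bias and breakdown point

We measure the bias of a shape by the condition number
$$D(V,\Sigma):=\frac{\lambda_1(\Sigma^{-1/2}V\Sigma^{-1/2})}{\lambda_p(\Sigma^{-1/2}V\Sigma^{-1/2})}.$$
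It equals one exactly when $V\propto\Sigma$, and $D(AVA^\top,A\Sigma A^\top)=D(V,\Sigma)$ for nonsingular $A$. The worst-case biases are
$$\mathcal B(w,\Phi;F):=\sup\{D(V,\Sigma):\Sigma\in\mathcal S^p_{++},\ V\text{ is a solution at }\mathrm{ES}_p(\Sigma,F)\}$$
and $\mathcal B(w,\Phi):=\sup_F\mathcal B(w,\Phi;F)$. For methods that report $\Phi(V)^{-1}$, we define $\mathcal B'(w,\Phi)$ in the same way, using $D(\Phi(V)^{-1},\Sigma)$.

The pair $(w,\Phi)$ *resists* $\varepsilon\in[0,1)$ at $P$ if there is a compact subset of $\mathcal S^p_{++}$ that contains a solution at $(1-\varepsilon)P+\varepsilon H$ for every distribution $H$. The breakdown point $\varepsilon^*(w,\Phi;P)$ is the supremum of such $\varepsilon$, and is zero if there is none.

## 3 Bias of precision structure shrinkage

### 3.1 The constant $K_p(\alpha)$

Let $T_p$ have the density $\frac p2(1-t)^{p/2-1}$ on $(0,1)$, and let $T_\infty$ be standard exponential. For $2\le p\le\infty$ and $\alpha\in[0,1)$, there is a unique $a\ge0$ satisfying the first equality below, and we define $K_p(\alpha)$ by the second:
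$$\mathrm E\big[(1+aT_p)^{-1/2}\big]=1-\alpha,\qquad K_p(\alpha):=\frac{1-\alpha}{\mathrm E\big[(1+aT_p)^{-3/2}\big]}.\tag{3}$$

**Lemma 3.1.** For $2\le p<\infty$, the function $K_p$ is continuous and nondecreasing, and
$$\frac1{1-\alpha}\le K_\infty(\alpha)\le K_{p+1}(\alpha)\le K_p(\alpha)\le K_2(\alpha)=\frac{1+\alpha}{1-\alpha}.$$

The dependence on the dimension is weak, as the following values show.

| $\alpha$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| $K_2(\alpha)$ | 1.22 | 1.67 | 3.00 | 7.00 |
| $K_\infty(\alpha)$ | 1.21 | 1.59 | 2.67 | 5.84 |

### 3.2 The worst-case bias

**Theorem 3.1.** Let Condition 2.1 hold, and let $F$ be any distribution on $(0,\infty)$.

1. For every $\alpha\in(0,1)$, it holds that $\mathcal B(w,\Phi^{\mathrm N}_\alpha;F)=K_p(\alpha)$.
2. If $\kappa>p$, then $\mathcal B(w,\Phi^{\mathrm U}_\eta;F)=K_p(1-p/\kappa)$ for every $\eta>0$.

**Remark 1.** No restriction is placed on the condition number or the effective rank of $\Sigma$. The suprema are approached by matrices with one dominant eigenvalue and $p-1$ equal eigenvalues. In part 2, the quantity $1-p/\kappa$ is the large sample breakdown point obtained in [12, Theorem 4.1], where outliers at the origin are allowed.

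## 4 Optimal trade-off between bias and robustness

The next theorem applies to every rule.

**Theorem 4.1.** Let Condition 2.1 hold, let $\varepsilon\in(1/p,1)$, and put $\alpha_\varepsilon:=(p\varepsilon-1)/(p-1)$. If $\varepsilon^*(w,\Phi;P)\ge\varepsilon$ for some distribution $P$, then
$$\mathcal B(w,\Phi)\ge K_p(\alpha_\varepsilon),\qquad \mathcal B'(w,\Phi)\ge\frac{(p-1)\varepsilon}{1-\varepsilon}\,K_p(\alpha_\varepsilon).$$

To see that the first bound is attained, we use the following lemma. It rests on the observation that (2) is the $t$-distribution type $M$-estimating equation for the spatial signs of the data.

**Lemma 4.1.** Let $\alpha\in(0,1)$.

1. If $P(\mathcal L)<\alpha+(1-\alpha)\dim(\mathcal L)/p$ for every proper linear subspace $\mathcal L$, then (2) has exactly one solution.
2. At every elliptical distribution, the Tyler type estimator resists every $\varepsilon<\alpha+(1-\alpha)/p$.

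Since $\alpha_\varepsilon+(1-\alpha_\varepsilon)/p=\varepsilon$, Theorems 3.1 and 4.1 and Lemma 4.1 immediately give our main conclusion.

**Corollary 4.1.** Let $P$ be elliptical and $\varepsilon\in(1/p,1)$. Over all weight functions satisfying Condition 2.1 and all rules,
$$\min\{\mathcal B(w,\Phi):\varepsilon^*(w,\Phi;P)\ge\varepsilon\}=K_p\!\left(\frac{p\varepsilon-1}{p-1}\right).$$
The minimum is attained by the Tyler type estimator with $\alpha=\alpha_\varepsilon$.

Shrinking the covariance structure can be much worse.

**Lemma 4.2.** Let Condition 2.1 hold, let $p\ge3$, and let $\Phi(V)=\{(1-\gamma)V+\gamma I_p\}^{-1}$ with $\gamma\in(0,1)$. If $\varepsilon^*(w,\Phi;P)\ge1/2$ for some $P$, then $\mathcal B(w,\Phi;F)=\infty$ for every $F$.

**Remark 2.** The second bound of Theorem 4.1 grows linearly in $p$. For $p=50$ and $\varepsilon=1/2$, the Tyler type estimator has bias at most $2.92$, while every method reporting $\Phi(V)^{-1}$ has worst-case bias at least $96$. This also applies to the shrunken precision matrix in the algorithm of [12]. From the viewpoint of bias, that matrix should be used only for the weights, and $V^{-1}$ should be reported as the precision structure.

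**Remark 3.** The quantity $\mathcal B$ takes all solutions of (1) into account. It is the worst-case bias of the estimator whenever the equation determines a unique shape at elliptical distributions. For Tyler's weight, (1) does not depend on $F$, so Theorem 4.1 already holds within the normal family.

## 5 Finite sample behavior

Let $\hat V_\alpha(\mathrm X)$ be the solution of (2) at the empirical distribution of a dataset $\mathrm X$. For $n>p$ points in general position, it exists uniquely by Lemma 4.1 when $\alpha>0$, and by [7, 15] when $\alpha=0$. We write $A\mathrm X$ for the dataset transformed by a matrix $A$.

**Theorem 5.1.** There is an absolute constant $C>1$ with the following property. Let $\mathrm X_0$ be an i.i.d. sample of size $n$ from $\mathrm{ES}_p(I_p,F)$, let $\alpha_0\in[0,1)$ and $t>0$, and suppose that
$$\delta:=\frac{C}{(1-\alpha_0)^4}\sqrt{\frac{p+t}{n}}\le1 .$$
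Then, with probability at least $1-e^{-t}$,
$$D\big(\hat V_\alpha(A\mathrm X_0),AA^\top\big)\le(1+\delta)K_p(\alpha)$$
simultaneously for all nonsingular $A$ and all $\alpha\in[0,\alpha_0]$.

**Remark 4.** On this event, $D(\hat V_\alpha(A\mathrm X_0),A\hat V_\alpha(\mathrm X_0)A^\top)\le(1+\delta)^2K_p(\alpha)^2$ for every $A$. Thus the estimator is linearly equivariant up to a dimension-free factor. The coefficient $\alpha\le\alpha_0$ may be selected from the data.

Outliers, clustered or not, cannot inflate the estimated precision structure by more than a dimension-free factor either.

**Corollary 5.1.** On the event of Theorem 5.1, let $\mathrm X=A\mathrm X_0$, where $\Sigma=AA^\top$ has trace $p$. Let $\mathrm Z$ be obtained by adding any $m$ nonzero points to $\mathrm X$, and suppose that $\varepsilon_m:=m/(n+m)<\alpha\le\alpha_0$. Then $\hat V_\alpha(\mathrm Z)$ exists, and
$$\hat V_\alpha(\mathrm Z)^{-1}\preceq\frac{(1+\delta)K_p(\alpha)}{1-\varepsilon_m/\alpha}\,\Sigma^{-1},\qquad \frac{\|\hat V_\alpha(\mathrm Z)-\Sigma\|_1}{2p}\le\frac{\varepsilon_m}{\alpha}+2\alpha+\delta .$$

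For small $\varepsilon_m$, the choice $\alpha=\sqrt{\varepsilon_m/2}$ gives an error of order $\sqrt{\varepsilon_m}+\sqrt{p/n}$. The algorithms of [13] achieve smaller errors in stronger norms, using larger samples and a condition on the effective rank.

## 6 Proofs

### 6.1 Proof of Lemma 3.1

We begin with a single crossing argument, in the manner of Karlin and Novikoff [6].

**Lemma 6.1.** Let $\ell:[0,1)\to[1,\infty)$ be convex with $\ell(0)=1$. If $\mathrm E[\ell(T_p)^{-1/2}]=1-\alpha$, then $\mathrm E[\ell(T_p)^{-3/2}]\ge(1-\alpha)/K_p(\alpha)$.

*Proof.* Put $f:=\ell^{-1/2}$ and $f_*(t):=(1+at)^{-1/2}$, with $a$ as in (3). Since $(\ell(t)-1)/t$ is nondecreasing, there is $t_0\in[0,1]$ such that $f\ge f_*$ on $(0,t_0)$ and $f\le f_*$ on $(t_0,1)$. Evaluate these functions at $T_p$. Convexity of the cube and $\mathrm E[f-f_*]=0$ give
$$\mathrm E[f^3-f_*^3]\ge3\,\mathrm E[f_*^2(f-f_*)]=3\,\mathrm E\big[\{f_*^2-f_*(t_0)^2\}(f-f_*)\big]\ge0 .\qquad\square$$

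*Proof of Lemma 3.1.* The map $a\mapsto\alpha$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,1)$, so $K_p$ is continuous. At $\alpha=0$ all the quantities in the lemma equal one, so let $\alpha>0$.

The number $1/K_p(\alpha)$ is the mean of $1/(1+y)$ under the density proportional to $(1+y)^{-1/2}(a-y)^{p/2-1}$ on $(0,a)$. For $a<a'$, the density for $a$ divided by that for $a'$ is nonincreasing on $(0,a')$. These distributions therefore increase stochastically with $a$, and $K_p$ is nondecreasing.

The variables $T_{p+1}$ and $T_\infty$ are distributed as $1-(1-T_p)^{p/(p+1)}$ and $-\frac p2\log(1-T_p)$. Both are nonnegative convex functions of $T_p$ vanishing at zero. Hence Lemma 6.1 gives $K_{p+1}\le K_p$ and $K_\infty\le K_p$ for every $p$.

For $p=2$, direct integration gives $1-\alpha=2/(1+\sqrt{1+a})$ and $K_2=\sqrt{1+a}=(1+\alpha)/(1-\alpha)$.

For $p=\infty$, write $a=2/z^2$ with $z>0$, and let $\mu:=e^{z^2/2}\int_z^\infty e^{-y^2/2}dy$. The substitution $y=\sqrt{z^2+2t}$ gives $1-\alpha=z\mu$. Integration by parts gives $\mathrm E[(1+aT_\infty)^{-3/2}]=\alpha z^2$. Therefore
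$$(1-\alpha)K_\infty(\alpha)=\frac{\mu^2}{1-z\mu}.$$
This is at least one, because $1+z/\mu-1/\mu^2$ is the variance of a standard normal variable conditioned to exceed $z$. $\square$

### 6.2 Proof of Theorem 3.1

For $B=\mathrm{diag}(b_1,\dots,b_p)$ with $b_1\ge\dots\ge b_p>0$, put
$$Q:=U^\top BU,\qquad m_i:=p\,\mathrm E[U_i^2/Q],\qquad s_i:=b_im_i .$$
The $s_i$ sum to $p$, and $s_i/p$ are the eigenvalues of the SSCM at scatter matrix $B$. Neither $s_i$ nor $m_p/m_1$ changes when $B$ is rescaled. By [3, Proposition 3],
$$m_i=\frac p2\int_0^\infty\frac{1}{1+b_it}\prod_{j=1}^p(1+b_jt)^{-1/2}\,dt .\tag{4}$$
In particular, $m_1\le\dots\le m_p$ and $s_1\ge\dots\ge s_p$. When $b_p=1$, the substitution $t=u/(1-u)$ yields
$$m_i=\mathrm E\left[\frac{\ell(T_p)^{-1/2}}{1+(b_i-1)T_p}\right],\qquad \ell(u):=\prod_{j=1}^p\{1+(b_j-1)u\}.\tag{5}$$
Consequently, the matrix $B_\alpha:=\mathrm{diag}(1+a,1,\dots,1)$, with $a$ as in (3), satisfies
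$$s_p=1-\alpha,\qquad s_1=1+(p-1)\alpha,\qquad m_p/m_1=K_p(\alpha).\tag{6}$$

The next lemma shows that $B_\alpha$ maximizes $m_p/m_1$ for given $s_p$ and minimizes it for given $s_1$. This is why the constants in Theorems 3.1 and 4.1 agree.

**Lemma 6.2.** It holds that
$$K_p\!\left(\frac{s_1-1}{p-1}\right)\le\frac{m_p}{m_1}\le K_p(1-s_p).$$

*Proof.* For the upper bound, rescale so that $b_p=1$. The polynomial $\ell$ in (5) is convex and satisfies $\ell(u)\ge1+(b_1-1)u$. Thus $s_p=m_p=\mathrm E[\ell(T_p)^{-1/2}]$ and $m_1\ge\mathrm E[\ell(T_p)^{-3/2}]$, and Lemma 6.1 applies.

For the lower bound, rescale so that $b_1=1$. Let $B^*=\mathrm{diag}(1,b,\dots,b)$ be the multiple of $B_\alpha$ with $\alpha=(s_1-1)/(p-1)$, and mark its quantities by a star. By (6), $m_1^*=m_1$, so it suffices to prove $m_p\ge m_p^*$. Put
$$k(t):=\prod_{j=2}^p(1+b_jt)^{1/(p-1)},\qquad h:=k^{-(p-1)/2},\qquad h_*(t):=(1+bt)^{-(p-1)/2}.$$
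As a geometric mean of positive affine functions, $k$ is concave, and $k(0)=1$. Hence there is $t_0\in[0,\infty]$ such that $h\le h_*$ on $(0,t_0)$ and $h\ge h_*$ on $(t_0,\infty)$. By (4), the equality $m_1=m_1^*$ reads
$$\int_0^\infty(1+t)^{-3/2}(h-h_*)\,dt=0.\tag{7}$$

Let $r:=(p+1)/(p-1)$. Since $k(t)\ge1+b_pt$, convexity of $x\mapsto x^r$ gives
$$\frac{h}{1+b_pt}-\frac{h_*}{1+bt}\ge h^r-h_*^r\ge\frac{r(h-h_*)}{1+bt}.$$
The function $\varphi(t):=(1+t)/(1+bt)$ is bounded and nondecreasing, because $0<b\le1$. From (4) and (7) we obtain
$$m_p-m_p^*\ge\frac{pr}2\int_0^\infty(1+t)^{-3/2}\{\varphi(t)-\varphi(t_0)\}(h-h_*)\,dt\ge0.\qquad\square$$

The following lemma reduces general weights to Tyler's weight.

**Lemma 6.3.** Let $\Psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\Psi(q)/q$ nonincreasing. Then $W(B):=\mathrm E[\Psi(Q)UU^\top/Q]$ is diagonal, and its diagonal entries satisfy

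1. $W_1\le\dots\le W_p$;
2. $b_pW_p\le\mathrm E[\Psi(Q)]\,s_p/p$;
3. $W_p/W_1\le m_p/m_1$.

*Proof.* Diagonality follows from the symmetry of $U$ under sign changes.

**(1)** For $i<j$, let $\tilde Q$ be obtained from $Q$ by exchanging $U_i$ and $U_j$. Then $\tilde Q-Q=(b_i-b_j)(U_j^2-U_i^2)$, so
$$W_j-W_i=\tfrac12\,\mathrm E\left[(U_j^2-U_i^2)\left\{\frac{\Psi(Q)}{Q}-\frac{\Psi(\tilde Q)}{\tilde Q}\right\}\right]\ge0.$$

**(2)** Write $Q=b_pU_p^2+(1-U_p^2)Q'$, where $Q'\ge b_p$ is independent of $U_p^2$. The variable $\Psi(Q)$ is nonincreasing in $U_p^2$ and nondecreasing in $Q'$. The variable $b_pU_p^2/Q$ has the opposite monotonicity in each argument. Chebyshev's association inequality, applied to one argument at a time, shows that their covariance is nonpositive. This is the assertion.

**(3)** We may assume $b_1>b_p$. Consider the positive semidefinite quadratic forms
$$S_1(x):=\frac{x^\top(B-b_pI_p)x}{b_1-b_p},\qquad S_2(x):=\|x\|^2-S_1(x).$$
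For $s,t>0$, let $v(s,t)$ be the volume of $\{x\in\mathbb R^p:S_1(x)\le s,\ S_2(x)\le t\}$. It is positive, finite and homogeneous of degree $p/2$. Since $S_1$ and $S_2$ are convex, the Brunn–Minkowski inequality shows that $v^{1/p}$ is concave. Thus $N:=v^{2/p}$ is positive, homogeneous of degree one, and has convex superlevel sets. It follows that $N$ is concave.

The partial derivatives of $N$ are nonnegative and homogeneous of degree zero. By concavity, outside a countable set of $y\in(0,1)$,
$$n_1(y):=(\partial_tN)(y,1-y)\ \text{ is nondecreasing},\qquad n_p(y):=(\partial_sN)(y,1-y)\ \text{ is nonincreasing}.$$

We next identify these derivatives. For smooth $\phi$ with compact support in $(0,\infty)^2$,
$$\iint\phi\,\partial_sv=-\iint v\,\partial_s\phi=\int_{\mathbb R^p}\int_{S_2(x)}^\infty\phi(S_1(x),t)\,dt\,dx=2\int_{\mathbb R^p}x_p^2\,\phi(S_1(x),S_2(x))\,dx.$$
The second equality is Fubini's theorem. The third is integration by parts in $x_p$, using $\partial S_1/\partial x_p=0$ and $\partial S_2/\partial x_p=2x_p$. Hence $\partial_sv$ is the density of the image of $2x_p^2\,dx$ under $(S_1,S_2)$. In the same way, $\partial_tv$ is the density of the image of $2x_1^2\,dx$.

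Now take $\phi(s,t)=\chi(s+t)\zeta(s/(s+t))$ and pass to polar coordinates. Since $S_1(U)\in(0,1)$ almost surely, there is a constant $c>0$ such that
$$\mathrm E\big[U_i^2\zeta(S_1(U))\big]=c\int_0^1\zeta(y)\,n_i(y)\,N(y,1-y)^{p/2-1}dy\qquad(i=1,p),$$
first for test functions $\zeta$ and then for all bounded measurable $\zeta$.

Put $q(y):=b_p+(b_1-b_p)y$, so that $Q=q(S_1(U))$, and let $\pi(dy):=cN(y,1-y)^{p/2-1}dy/q(y)$. For $i=1,p$, we have $W_i=\int\Psi(q)n_i\,d\pi$ and $m_i=p\int n_i\,d\pi$. Therefore
$$\frac{W_1m_p-W_pm_1}{p}=\iint_{y>y'}\{\Psi(q(y))-\Psi(q(y'))\}\{n_1(y)n_p(y')-n_1(y')n_p(y)\}\,\pi(dy)\pi(dy').$$
Both factors in the integrand are nonnegative. $\square$

*Proof of Theorem 3.1.* The function $\Psi(q):=\mathrm E[\psi(R^2q)]$ satisfies the assumptions of Lemma 6.3 and increases to $\kappa$. For $V,\Sigma\in\mathcal S^p_{++}$, put
$$W:=\Sigma^{-1/2}V\Sigma^{-1/2},\qquad B:=\Sigma^{1/2}\Phi(V)\Sigma^{1/2}.$$
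Then $V$ is a solution at $\mathrm{ES}_p(\Sigma,F)$ if and only if $W=W(B)$.

*Upper bounds.* Let $V$ be a solution, and work in an eigenbasis of $B$. Lemmas 6.2 and 6.3 give
$$D(V,\Sigma)=W_p/W_1\le m_p/m_1\le K_p(1-s_p).$$

For $\Phi^{\mathrm N}_\alpha$, put $c:=\mathrm{Tr}[V]/p$. Then $B=(1-\alpha)cW^{-1}+\alpha\Sigma$, so $b_pW_p>(1-\alpha)c$. Moreover, $\mathrm E[\Psi(Q)]=\mathrm{Tr}[BW]=cp$. Lemma 6.3-(2) now yields $s_p>1-\alpha$.

For $\Phi^{\mathrm U}_\eta$, we have $B=W^{-1}+\eta\Sigma$. Hence $1<b_pW_p\le\kappa s_p/p$, that is, $s_p>p/\kappa$. Both upper bounds follow from the monotonicity of $K_p$.

*Sharpness.* By dominated convergence, for fixed $B$,
$$L\,W(LB)\to\frac\kappa p\,\mathrm{diag}(m_1,\dots,m_p)\qquad(L\to\infty).\tag{8}$$
Fix $\alpha'\in(0,\alpha)$ in part 1, or $\alpha'\in(0,1-p/\kappa)$ in part 2. Put $B:=LB_{\alpha'}$, $W:=W(B)$ and $c:=\mathrm{Tr}[BW]/p$. By (6) and (8), as $L\to\infty$,
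$$c\to\kappa/p,\qquad\lambda_p(BW)\to(1-\alpha')\kappa/p,\qquad W_p/W_1\to K_p(\alpha').$$
In the respective cases, define
$$\Sigma:=\{B-(1-\alpha)cW^{-1}\}/\alpha\qquad\text{or}\qquad\Sigma:=(B-W^{-1})/\eta .$$
This diagonal matrix is positive definite for large $L$. Let $V:=\Sigma W$, and note that $\mathrm{Tr}[V]=cp$ in part 1. In both cases $\Sigma^{1/2}\Phi(V)\Sigma^{1/2}=B$, so $V$ is a solution with $D(V,\Sigma)=W_p/W_1$. Letting $L\to\infty$ and then increasing $\alpha'$ completes the proof. $\square$

### 6.3 Proof of Theorem 4.1

Step 1 is the trace argument behind the classical bound $1/p$; see [11, 16]. In Step 2, we show that the solution at a contaminated distribution is also a solution at an uncontaminated elliptical distribution. Step 3 evaluates its bias there.

*Proof of Theorem 4.1.* **Step 1.** Fix $\varepsilon_0\in(1/p,\varepsilon)$ and a resisted proportion $\varepsilon_1>\varepsilon_0$. For a unit vector $e$, let $H_r$ be the point mass at $re$. There are solutions $V_r$ at $(1-\varepsilon_1)P+\varepsilon_1H_r$ that remain bounded as $r\to\infty$.

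Put $d_r:=r^2e^\top\Phi(V_r)e$. Equation (1) gives $e^\top V_re\ge\varepsilon_1r^2w(d_r)$, so $w(d_r)\to0$. Hence $d_r\to\infty$ and $\psi(d_r)\to\kappa$. Fix $r$ with $\varepsilon_1\psi(d_r)>\varepsilon_0\kappa$, and write $V:=V_r$ and $\Omega:=\Phi(V)$. With $Y:=\Omega^{1/2}X$,
$$G:=\Omega^{1/2}V\Omega^{1/2}=\mathrm E\left[\psi(\|Y\|^2)\frac{YY^\top}{\|Y\|^2}\right].$$
Thus $\tau:=\mathrm{Tr}[G]=\mathrm E[\psi(\|Y\|^2)]$ lies in $[\psi(0+),\kappa]$, and the point mass gives
$$\lambda_1(G)>\varepsilon_0\kappa\ge\varepsilon_0\tau.\tag{9}$$

**Step 2.** Choose orthonormal coordinates in which $G=\mathrm{diag}(g_1,\dots,g_p)$. We construct $F$ and a positive diagonal matrix $B$ such that, with $\Psi(q)=\mathrm E[\psi(R^2q)]$,
$$g_i=\mathrm E\big[\Psi(Q)\,b_iU_i^2/Q\big]\qquad(i=1,\dots,p).\tag{10}$$

First suppose that $\psi(0+)<\tau<\kappa$. Let $\log R^2$ be uniform on $[-L,L]$. Then $x\mapsto\Psi(e^x)$ increases from $\psi(0+)$ to $\kappa$ and has Lipschitz constant at most $\kappa/(2L)$. Define
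$$\Gamma(x):=\int_0^x\Psi(e^y)\,dy,\qquad J(\theta):=\mathrm E\Big[\Gamma\Big(\log\sum_ie^{\theta_i}U_i^2\Big)\Big]-\sum_ig_i\theta_i\quad(\theta\in\mathbb R^p).$$
Put $\bar\theta:=\max_i\theta_i$ and $c_p:=\mathrm E|\log U_1^2|<\infty$. We have
$$\mathrm E\Big|\log\sum_ie^{\theta_i}U_i^2-\bar\theta\Big|\le c_p.\tag{11}$$
Since $\Gamma$ is $\kappa$-Lipschitz,
$$J(\theta)\ge\Gamma(\bar\theta)-\tau\bar\theta+\sum_ig_i(\bar\theta-\theta_i)-\kappa c_p .$$
All $g_i$ are positive, and $\Gamma(x)-\tau x\to\infty$ as $|x|\to\infty$. Hence $J$ attains its minimum. The equation $\nabla J=0$ is (10) with $b_i=e^{\theta_i}$.

Summing (10) gives $\mathrm E[\Psi(Q)]=\tau$. Using (11) and the Lipschitz bound, we obtain
$$\Big|g_i-\frac{\tau s_i}p\Big|\le\mathrm E|\Psi(Q)-\tau|\le2\,\mathrm E|\Psi(Q)-\Psi(e^{\bar\theta})|\le\frac{\kappa c_p}L.\tag{12}$$

Now suppose that $\tau\in\{\psi(0+),\kappa\}$. Since $\tau$ is an average of values of $\psi$, we have $\psi=\tau$ on an interval of the form $(0,x_0]$ or $[x_0,\infty)$. Define $J$ with $\Gamma(x)=\tau x$. It is invariant under a common shift of the $\theta_i$ and is coercive on $\{\bar\theta=0\}$, so it again has a minimizer. This gives $B$ with $g_i=\tau s_i/p$. Choose a constant $R$ such that $R^2Q$ always lies in the above interval. Then (10) holds, and the left-hand side of (12) is zero.

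**Step 3.** Put $\Sigma:=\Omega^{-1/2}B\Omega^{-1/2}$. The vector $X=R\,\Omega^{-1/2}B^{1/2}U$ follows $\mathrm{ES}_p(\Sigma,F)$, and (10) states that $V=\mathrm E[w(X^\top\Omega X)XX^\top]$. Since $\Omega=\Phi(V)$, the matrix $V$ is a solution at this distribution.

Relabel the coordinates so that $b_1\ge\dots\ge b_p$, and let $L\to\infty$ with $G$ fixed. By (9) and (12), we have $s_1>p\varepsilon_0$ for large $L$. Also,
$$g_i/b_i=m_ig_i/s_i=(1+o(1))\,m_i\tau/p .$$
Lemma 6.2 gives
$$D(V,\Sigma)=D(G,B)=(1+o(1))\frac{m_p}{m_1}\ge(1+o(1))K_p(\alpha_{\varepsilon_0}).$$
Since $s_p\le(p-s_1)/(p-1)$, we also have
$$D(\Omega^{-1},\Sigma)=\frac{b_1}{b_p}=\frac{s_1}{s_p}\cdot\frac{m_p}{m_1}\ge\frac{(p-1)\varepsilon_0}{1-\varepsilon_0}K_p(\alpha_{\varepsilon_0}).$$
Letting $\varepsilon_0\uparrow\varepsilon$ proves both bounds. $\square$

### 6.4 Proof of Lemma 4.1

We use the following result of Kent and Tyler [7], extended to general distributions in [1, Theorems 3 and 6(a) of the long version]. Let $\nu>0$, and suppose that $\Pr(Z\in\mathcal L)<(\nu+\dim\mathcal L)/(\nu+p)$ for every proper linear subspace $\mathcal L$. Then
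$$V=\mathrm E\left[\frac{\nu+p}{\nu+Z^\top V^{-1}Z}ZZ^\top\right]$$
has exactly one solution in $\mathcal S^p_{++}$.

*Proof of Lemma 4.1.* **(1)** Apply this result with $Z:=\sqrt p\,X/\|X\|$ and $\nu:=\alpha p/(1-\alpha)$.

**(2)** The contaminated distribution gives mass zero to the origin and mass at most $\varepsilon$ to each proper subspace. Hence a solution exists by part 1. All solutions have trace $p$, so it suffices to exclude a sequence of solutions $V_k$ converging to a matrix $V_\infty$ of rank $d\in\{1,\dots,p-1\}$.

Let $\Pi_k$ be the spectral projection for the $p-d$ smallest eigenvalues of $V_k$. Multiplying (2) by $V_k^{-1}\Pi_k$ and taking the trace gives
$$p-d\ge(1-\varepsilon)p\,\mathrm E_P\left[\frac{X^\top V_k^{-1}\Pi_kX}{(1-\alpha)X^\top V_k^{-1}X+\alpha\|X\|^2}\right].$$
Almost surely, $X$ lies outside the range of $V_\infty$. The numerator then tends to infinity, while $X^\top V_k^{-1}(I_p-\Pi_k)X$ remains bounded. Fatou's lemma yields $p-1\ge(1-\varepsilon)p/(1-\alpha)$, which contradicts $\varepsilon<\alpha+(1-\alpha)/p$. $\square$

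### 6.5 Proof of Lemma 4.2

*Proof of Lemma 4.2.* For this rule, the matrix $G$ in Step 1 of Subsection 6.3 satisfies $(1-\gamma)G=I_p-\gamma\Omega\prec I_p$. Letting $\varepsilon_0\uparrow1/2$ in (9) gives $(1-\gamma)\kappa\le2$.

Fix $F$ and $b\in(0,1)$, and let $s_i$ and $m_i$ refer to $B^\circ:=\mathrm{diag}(1,1,b,\dots,b)$. Then $s_1=s_2<p/2$. Put $B:=LB^\circ$ and $G:=BW(B)$. Since $\Psi\le\kappa$, we have $G\prec(\kappa/2)I_p$. Hence $\Omega:=\{I_p-(1-\gamma)G\}/\gamma$ is positive definite.

The matrix $V:=\Omega^{-1}G$ satisfies $\Phi(V)=\Omega$ and is a solution at $\mathrm{ES}_p(\Omega^{-1}B,F)$. By (8), its bias tends to $m_p/m_1\ge2m_p/p$ as $L\to\infty$. Finally, (4) shows that $m_p\to\frac p2\int_0^\infty(1+t)^{-1}dt=\infty$ as $b\downarrow0$. $\square$

### 6.6 Proof of Theorem 5.1

We combine Lemma 6.2 with a uniform deviation bound. Let $\xi_1,\dots,\xi_n$ be the points of $\mathrm X_0$ rescaled to length $\sqrt p$. For $\Delta\succeq0$, put
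$$\hat M(\Delta):=\frac1n\sum_{i=1}^n\frac{\xi_i\xi_i^\top}{1+\xi_i^\top\Delta\xi_i},\qquad M(\Delta):=\mathrm E[\hat M(\Delta)].$$
In an eigenbasis of $\Delta$, the matrix $M(\Delta)$ is diagonal, and its entries are the numbers $m_i$ associated with $I_p+p\Delta$. Below, $c$ denotes absolute constants whose values may change.

**Lemma 6.4.** There is an absolute constant $C_1\ge1$ such that, for $L\ge1$ and $n\ge p+t$, with probability at least $1-e^{-t}$,
$$\sup_{\Delta\succeq0,\ \mathrm{Tr}[\Delta]\le L}\|\hat M(\Delta)-M(\Delta)\|\le C_1L\sqrt{(p+t)/n}.$$

*Proof.* We use three standard facts.

- For unit vectors $v$, it holds that $\mathrm E[(v^\top\xi_1)^{2k}]\le(2k-1)!!\le2^kk!$.
- The sphere has a $1/4$-net $\mathcal N$ with at most $9^p$ points, and $\|S\|\le2\max_{v\in\mathcal N}|v^\top Sv|$ for symmetric $S$.
- (Bernstein's inequality.) Suppose that the conditional absolute $k$-th moments of $n$ martingale differences are at most $c\,k!\,(cr)^{k-2}$ for all $k\ge2$. Then their average is at most $c(\sqrt{x/n}+rx/n)$ in absolute value with probability at least $1-2e^{-x}$.

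Fix $v\in\mathcal N$, and let $Z_v:=\sup_\Delta|v^\top\{\hat M(\Delta)-M(\Delta)\}v|$, with the supremum over the set in the lemma. Put $a_i:=(v^\top\xi_i)^2$, $r:=\sqrt{n/p}$ and $\bar a_i:=\min(a_i,r)$. Since $\mathrm E[a_i-\bar a_i]\le3/r$, symmetrization with independent random signs $\sigma_i$ gives
$$\mathrm E[Z_v]\le\frac6r+2\,\mathrm E\sup_\Delta\left|\frac1n\sum_i\frac{\sigma_i\bar a_i}{1+\xi_i^\top\Delta\xi_i}\right|.$$

We have $\bar a_i/(1+q)=\bar a_i-\phi_i(\bar a_iq)$, where $\phi_i(y):=\bar a_iy/(\bar a_i+y)$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at zero. The contraction inequality [9, Theorem 4.12] removes such functions from a Rademacher average at the cost of a factor of two. Applying it conditionally on the sample yields
$$\mathrm E[Z_v]\le\frac6r+2\sqrt{\frac3n}+4L\,\mathrm E\left\|\frac1n\sum_i\sigma_i\bar a_i\xi_i\xi_i^\top\right\|.$$
For a unit vector $u$ and $k\ge2$, Hölder's inequality gives
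$$\mathrm E\big[\bar a_i^k(u^\top\xi_i)^{2k}\big]\le r^{k-2}\,\mathrm E\big[a_i^2(u^\top\xi_i)^{2k}\big]\le r^{k-2}2^{k+2}(k+2)!\le c\,k!\,(cr)^{k-2}.$$
Bernstein's inequality, a union bound over $u\in\mathcal N$, and integration of the tail bound the expected norm by $c(\sqrt{p/n}+rp/n)$. Hence $\mathrm E[Z_v]\le cL\sqrt{p/n}$.

Replacing $\xi_i$ by an independent copy $\xi_i'$ changes $nZ_v$ by at most $a_i+(v^\top\xi_i')^2$. The $i$-th Doob martingale difference of $nZ_v$ is therefore at most $a_i+1$ in absolute value, and $a_i$ is independent of $\xi_1,\dots,\xi_{i-1}$. Bernstein's inequality gives
$$Z_v\le\mathrm E[Z_v]+c\big(\sqrt{x/n}+x/n\big)$$
with probability at least $1-2e^{-x}$. Take $x=t+\log(2\cdot9^p)$ and a union bound over $v\in\mathcal N$. $\square$

*Proof of Theorem 5.1.* Put $\beta_0:=1-\alpha_0$, $L:=8/\beta_0^2$ and $C:=144C_1$. The bound in Lemma 6.4 is then $\rho:=\beta_0^2\delta/18$. We work on the event of that lemma, which depends on neither $A$ nor $\alpha$, and discard the null event that $\mathrm X_0$ is not in general position.

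Let
$$W:=A^{-1}\hat V_\alpha(A\mathrm X_0)A^{-\top},\qquad B:=(1-\alpha)W^{-1}+\alpha A^\top A,\qquad b:=\lambda_p(B).$$
Write $B=b(I_p+p\Delta)$, so that $\Delta\succeq0$ and $\Delta e=0$ for some unit vector $e$. Equation (2) becomes $bW=\hat M(\Delta)$. Since $W\succeq(1-\alpha)B^{-1}$,
$$e^\top\hat M(\Delta)e\ge1-\alpha\ge\beta_0.\tag{13}$$

We claim that $\mathrm{Tr}[\Delta]\le L$. Otherwise, (13) also holds for $\Delta':=L\Delta/\mathrm{Tr}[\Delta]\preceq\Delta$. For $I_p+p\Delta'$, the polynomial in (5) satisfies $\ell(u)\ge pLu$. The density of $pT_p$ is at most $1/2$, so $\mathrm E[(pT_p)^{-1/2}]\le\sqrt2$. Consequently,
$$e^\top M(\Delta')e\le\sqrt{2/L}=\beta_0/2.$$
This contradicts (13), because $\rho<\beta_0/2$.

Thus $\|\hat M(\Delta)-M(\Delta)\|\le\rho$. For $I_p+p\Delta$, (13) now gives $1-\alpha-\rho\le m_p=s_p\le1$.

Define $h(x):=x/K_p(1-x)$ on $(0,1]$. Lemma 6.2 gives $m_1\ge h(m_p)$, and Lemma 3.1 gives $h(x)\ge x^2/2$. Moreover, $h$ is $3$-Lipschitz by (3), since $0\le y^3-z^3\le3(y-z)$ for $0\le z\le y\le1$. Put $x:=\max(m_p,1-\alpha)$, so that $0\le x-m_p\le\rho$. Then
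$$D\big(\hat V_\alpha(A\mathrm X_0),AA^\top\big)=\frac{\lambda_1(\hat M(\Delta))}{\lambda_p(\hat M(\Delta))}\le\frac{x+\rho}{h(x)-4\rho}\le K_p(1-x)\,\frac{1+\delta/18}{1-8\delta/18}\le(1+\delta)K_p(\alpha).\qquad\square$$

### 6.7 Proof of Corollary 5.1

*Proof of Corollary 5.1.* Write $\varepsilon:=\varepsilon_m$. A subspace of dimension $d<p$ contains a proportion at most $\varepsilon+(1-\varepsilon)d/n<\alpha+(1-\alpha)d/p$ of $\mathrm Z$. Hence $V:=\hat V_\alpha(\mathrm Z)$ exists by Lemma 4.1. Define
$$\mathcal F(S):=\frac{(1-\varepsilon)p}{n}\sum_{x\in\mathrm X}\frac{xx^\top}{(1-\alpha)x^\top S^{-1}x+\alpha\|x\|^2}.$$
This map preserves the Löwner order and satisfies $\mathcal F(\lambda S)\succ\lambda\mathcal F(S)$ for $\lambda\in(0,1)$. Dropping the added points from (2) gives $V\succeq\mathcal F(V)$.

Let $\alpha':=(\alpha-\varepsilon)/(1-\varepsilon)\in(0,\alpha]$. Substitution shows that $V_0:=(1-\varepsilon/\alpha)\hat V_{\alpha'}(\mathrm X)$ is a fixed point of $\mathcal F$. Let $\lambda$ be the largest number with $V\succeq\lambda V_0$. If $\lambda<1$, then $V\succeq\mathcal F(\lambda V_0)\succ\lambda V_0$, which contradicts maximality. Hence $V\succeq V_0$.

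Since $\hat V_{\alpha'}(\mathrm X)$ and $\Sigma$ have the same trace, the largest eigenvalue of $\Sigma^{-1}\hat V_{\alpha'}(\mathrm X)$ is at least one. Theorem 5.1 therefore gives
$$V\succeq c\,\Sigma,\qquad c:=\frac{1-\varepsilon/\alpha}{(1+\delta)K_p(\alpha)},$$
which is the first assertion. Furthermore,
$$\|V-\Sigma\|_1\le\mathrm{Tr}[V-c\Sigma]+(1-c)p=2p(1-c),$$
and Lemma 3.1 yields $1-c\le\varepsilon/\alpha+2\alpha+\delta$. $\square$

## 7 Concluding remarks

We determined the worst-case bias of precision structure shrinkage at elliptical distributions. We also showed that its Tyler type version has the least worst-case bias among all monotone $M$-estimating equations with the same breakdown point. A breakdown point $\varepsilon>1/p$ forces a large value of $s_1$, linear shrinkage of the precision matrix prevents a small value of $s_p$, and the same matrix is extremal for both constraints.

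The optimality statement concerns solutions of (1) under Condition 2.1. It does not cover redescending weights such as those of $S$-estimators, nor subsequent corrections of the eigenvalues under the elliptical model, such as the inversion in [3]. Finite sample bounds for general weight functions and the case of an unknown center remain to be studied.
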